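# Universal Weighting of Switching Times in Polynomial Time With Application to Portfolios

Claude

*Autonomous unpublished manuscript*

***Abstract*—A switching strategy restarts a base algorithm along every possible partition of time and combines the results under a weighting chosen in advance. We ask whether this weighting can be learned. The competition class contains one switching strategy for every distribution of the time between switches. With unlimited computation, regret $O(\sqrt n)$ against this class is attainable over $n$ days. We give a strongly sequential polynomial-time strategy with regret $O(n\ln\ln n/\ln^2 n)$, for every base algorithm and every market. Against paths with $k$ switches, it pays the empirical entropy of the segment lengths plus $O(\ln^2(en/k)/\ln n)$ per switch. No transition diagram of polynomial size achieves either bound. We then show that, under hardness assumptions for noisy linear equations, both bounds are essentially the best possible in polynomial time. In particular, for two stocks whose daily moves are at most one percent, the optimal polynomial-time regret is $n/(\ln n)^{2+o(1)}$.**

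***Index Terms*—Change points, computational hardness, hazard function, portfolio, renewal process, switching, transition diagram, universal.**

## I. Introduction

Many methods for nonstationary data share one design. A base algorithm suited to stationary data is restarted at unknown times, and the performance of all restart schedules is averaged under a prior weighting. When gains compound multiplicatively, the average can be computed on a transition diagram. This design underlies codes for piecewise stationary sources [3], [4], expert tracking [5], Bayesian change-point detection [11], and the switching portfolios and language model combinations of Kozat and Singer [1].

The weighting expresses a belief about how long a regime lasts. Kozat and Singer analyze two weightings, discuss a third, and leave the choice open in their implementation. Their better bound charges about $\ln n$ for locating each switch. Yet regime lengths may be highly regular, as with reporting cycles or seasons, and a weighting that knew their distribution would pay only its entropy. Learning this distribution is difficult because the switching times are never observed. What the data suggest about them depends on the distribution being learned.

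We determine how well the weighting can be learned in polynomial time. The answer lies strictly between what transition diagrams can do and what unlimited computation can do. The new strategy and the limit on diagrams are unconditional. The matching limits on all efficient strategies rest on hardness assumptions stated in Section III-C.

## II. Weightings of Transition Paths

A market with $m$ stocks is a sequence of nonzero price relative vectors $\boldsymbol x[t]\in\mathbb R_+^m$, $t=0,\dots,n-1$. A sequential strategy picks a probability vector $\hat{\boldsymbol b}[t]$ from the past and earns $\hat W=\prod_t\hat{\boldsymbol b}^T[t]\boldsymbol x[t]$. We write $\boldsymbol e_j$ for the unit vectors and $\boldsymbol 1$ for their sum.

A *base algorithm* started on day $s$ proposes portfolios $\tilde{\boldsymbol b}_s[t]$, $t\ge s$. Its gain on an interval $I$ beginning at $s$ is $w(I)=\prod_{t\in I}\tilde{\boldsymbol b}_s^T[t]\boldsymbol x[t]$. Two bases used in [1] have the form

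$$w(I)=\int\prod_{t\in I}\boldsymbol b^T\boldsymbol x[t]\,d\mu(\boldsymbol b).\tag{1}$$

For *buy-and-hold*, $\mu$ is uniform on the unit vectors. For *Cover's portfolio*, $\mu$ is Dirichlet$(1/2,\dots,1/2)$.

A transition path $\mathcal T$ with $k$ switches is given by $0=t_0<t_1<\dots<t_{k+1}=n$. Its segments are $[t_{i-1},t_i)$, with lengths $\ell_i$, and $w(\mathcal T)$ is the product of their gains. A *holding-time law* is a distribution $p$ on $\{1,2,\dots\}\cup\{\infty\}$. It defines

$$P_p(\mathcal T)=p(\ell_1)\cdots p(\ell_k)\,p([\ell_{k+1},\infty]),\qquad W_p=\sum_{\mathcal T}P_p(\mathcal T)w(\mathcal T).$$

Thus $W_p$ is the wealth of the algorithm of [1] when its switching probability is an arbitrary function of the age of the current segment. The geometric and Krichevsky–Trofimov weightings are special cases. Let $W_{p,k}$ be the part of $W_p$ due to paths with at most $k$ switches. We study

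$$R=\sup_p\ln\frac{W_p}{\hat W},\qquad R_k=\sup_p\ln\frac{W_{p,k}}{\hat W}.$$

The statistical difficulty of this problem is known. Csiszár and Shields [13] proved that observed renewal processes have redundancy $\Theta(\sqrt n)$; see also [14], [15]. Their method applies here. Paths with the same multiset $\{\ell_1,\dots,\ell_k\}$ have the same $P_p$, and an integer $h$ has at most $e^{\pi\sqrt{2h/3}}$ partitions [25]. Dividing wealth equally among multisets, and then among their orderings, gives

$$R\le\pi\sqrt{2n/3}+\ln n.\tag{2}$$

Computing this mixture by dynamic programming takes $e^{\Theta(\sqrt n)}$ states.

Efficient methods have either fixed the weighting [1], [3]–[6], [10] or learned a switching rate [7], [8], [12]. Koolen and de Rooij [9] describe a general family of such methods by hidden Markov priors. Our strategy instead uses sleeping experts [16], whose Bayesian form was applied to recurring experts in [17]. We apply it to recurring multisets of segment lengths.

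The closest idea on the statistical side is due to Sharan *et al.* [18]. They showed that a stationary hidden Markov source can be predicted from a window of observations, at a cost of the logarithm of the number of states divided by the window length. They also gave related computational lower bounds. Our analysis has a term of the same form, but it holds for individual sequences and reaches windows of length $\ln^2 n$ in polynomial time.

Noisy parities were embedded in automata and hidden Markov models in [19], [20]; see also [15]. Those constructions design the transitions and outputs freely, whereas here only one holding-time law may be chosen. Assos *et al.* [21] recently proved a computational gap for tracking recurring comparators in high dimension. Like them, we use the learner's gain as a statistical test. Our gap appears already with two stocks.

Section III states the results. Section IV constructs the strategy, and Section V constructs the markets used in the lower bounds.

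## III. Upper and Lower Bounds

### A. Competition Against All Holding-Time Laws

*Theorem 1:* There are absolute constants $C,n_0$ and a deterministic sequential strategy with the following property. For every base algorithm, every market, every $n\ge n_0$ and every $1\le k<n$,

$$R\le C\,\frac{n\ln\ln n}{\ln^2 n},\qquad R_k\le C\,\frac{k\ln^2(en/k)}{\ln n}.\tag{3}$$

The strategy does not depend on $n$ or $k$. Given the base portfolios, its work on day $t$ is polynomial in $t$ and $m$.

*Corollary 1:* Use Cover's portfolio as the base. Let $\mathcal T$ be any path with $k\ge1$ switches, and let $H$ be the empirical entropy of $\ell_1,\dots,\ell_k$. The regret against the best constant rebalanced portfolios on the segments of $\mathcal T$ is at most

$$\sum_{i=1}^{k+1}\Big(\frac{m-1}{2}\ln(\ell_i+1)+\ln2\Big)+kH+O\Big(\frac{k\ln^2(en/k)}{\ln n}\Big).$$

The sum is the parameter regret of [1]. The other two terms replace its transition regret. The last term is $o(k\ln(en/k))$ whenever $k=n^{1-o(1)}$. It is $o(k)$ whenever the mean segment length is $e^{o(\sqrt{\ln n})}$. In that range each hidden switch costs asymptotically no more than the entropy of the segment lengths.

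### B. Fixed Transition Diagrams

A *diagram with $M$ states* is a Markov chain, independent of the prices, whose state on day $t$ determines whether a switch occurs on that day. Its transitions may depend on $t$ and $n$. It induces a weighting $P$ and earns $\hat W=\sum_{\mathcal T}P(\mathcal T)w(\mathcal T)$. The weightings of [1], [3]–[8] and [10] are given by diagrams of polynomial size.

*Theorem 2:* Let the base be buy-and-hold on two stocks. Given a diagram with $M$ states, put $K=\lceil\ln(2Mn)\rceil$. For every positive multiple $k<n$ of $K$, there is a market on which

$$R_k\ge k\ln\frac{\lfloor(n-1)/k\rfloor}{2eK}-\ln\big(e(k+1)\big).$$

For polynomial $M$, taking $k$ near $n/(20K)$ gives $R=\Omega(n/\ln n)$. If $k/\ln n\to\infty$ and $\ln(n/k)/\ln\ln n\to\infty$, the excess cost is $(1-o(1))\ln(n/k)$ per switch. Hence no choice of a polynomial-size diagram attains either bound in (3).

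### C. Arbitrary Polynomial-Time Strategies

The strategies in this subsection may know $n$. They may also be randomized, in which case a guarantee is required to hold with probability at least $2/3$ on each market.

In *learning parity with noise* (LPN), one receives independent pairs $(a,\xi)$ with $a$ uniform in $\mathbb F_2^d$. In the *null* case the labels $\xi$ are uniform. In the *planted* case $\xi=\langle a,s\rangle$, flipped with probability $1/4$, for one random secret $s$. Solving LPN means distinguishing these cases with advantage $1/2$. The algorithm of Blum, Kalai and Wasserman [22] takes time $2^{O(d/\ln d)}$.

*Theorem 3:* Fix $m\ge2$, a rational $\sigma\in(0,1]$, and $\varepsilon\in(0,1)$. Put $\beta=2$ if the base is buy-and-hold and $\beta=2m/(m-1)$ if it is Cover's portfolio. Consider markets in which each $\boldsymbol x[t]$ is either $\boldsymbol1$ or one of the vectors $(1-\sigma)\boldsymbol1+m\sigma\boldsymbol e_z$.

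(a) If a polynomial-time strategy guarantees $R\le n^{1-\varepsilon}$ on these markets for all large $n$, then LPN is solvable in polynomial time.

(b) If it guarantees $R\le n/(\ln n)^{\beta+\varepsilon}$, then LPN is solvable in time $2^{O(d^{1-\delta})}$ for some $\delta>0$.

Suppose that LPN has no algorithm as in (b). Theorems 1 and 3 then identify the optimal polynomial-time regret for buy-and-hold as $n/(\ln n)^{2+o(1)}$, in contrast with (2). The choice $m=2$, $\sigma=0.01$ gives the statement in the abstract.

For the dependence on $k$ we use sparse equations [23] over larger fields [24]. For a prime $Q$, a *$q$-sparse sample* is a pair $(a,\xi)$ with $a$ uniform among the vectors of $\mathbb F_Q^Q$ having $q$ nonzero entries. Null labels are uniform. A planted label equals $\langle a,s\rangle$ with probability $1/2$ and is otherwise uniform.

*Assumption S:* There are $\delta>0$ and $q_0\ge2$ such that the following holds for every constant $C'$, all large primes $Q$, and all $q_0\le q\le Q^{1/3}$. No circuit of size $Q^{C'q}$ distinguishes the two cases with advantage $1/2$ from $Q^{\delta q}$ samples.

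For constant $q$ this is an assumption of the usual sparse LPN kind, and constant $q$ is all we need when $k\le n^{1-\Omega(1)}$. Allowing $q$ to grow makes it stronger.

*Theorem 4:* Under Assumption S there is $c>0$ with the following property. Let $k=k(n)\to\infty$ with $k\le n/\ln^{16}n$. For buy-and-hold on a suitable number $m=O(1+\ln n/\ln^2(n/k))$ of stocks, no polynomial-time strategy guarantees

$$R_k\le c\,\frac{k\ln^2(n/k)}{\ln n}$$

for large $n$. When $k\le n^{1-\Omega(1)}$, two stocks suffice.

Thus the second bound in (3) is tight up to a constant factor throughout this range.

## IV. Construction of the Universal Portfolio

*Proof of Theorem 1:* We assign one sleeping expert to each multiset of segment lengths. The strategy maintains only a sum over these experts. Because each expert is measured relative to the strategy itself, their separate guarantees can afterwards be multiplied.

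*Plans.* A *plan* is a set of disjoint intervals of days. On an interval beginning at $s$ it is awake and proposes $\tilde{\boldsymbol b}_s[t]$. Elsewhere it sleeps. One extra plan proposes $\boldsymbol1/m$ every day.

Fix a prior on plans that gives the extra plan positive mass. For a plan, let $\boldsymbol v[t]$ be its proposal, let $\chi_t$ indicate that it is awake, and put

$$\rho_t=\prod_{u<t:\ \chi_u=1}\frac{\boldsymbol v^T[u]\boldsymbol x[u]}{\hat{\boldsymbol b}^T[u]\boldsymbol x[u]}.$$

Following [16], [17], we play

$$\hat{\boldsymbol b}[t]=\frac{\mathbb E\big[\rho_t\chi_t\boldsymbol v[t]\big]}{\mathbb E[\rho_t\chi_t]}.\tag{4}$$

The extra plan keeps all entries of $\hat{\boldsymbol b}[t]$ positive, so every ratio is defined. By (4), $\mathbb E[\rho_{t+1}\chi_t]=\mathbb E[\rho_t\chi_t]$, and sleeping plans are unchanged. Therefore

$$\mathbb E\rho_n=1.\tag{5}$$

For a family $F$ of disjoint intervals, write

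$$\rho(F)=\prod_{I\in F}\frac{w(I)}{\prod_{t\in I}\hat{\boldsymbol b}^T[t]\boldsymbol x[t]}.$$

*The prior.* A *type* $\tau$ is a nonempty finite multiset of positive integers, and $N_\tau$ is the number of its distinct orderings. Let $A(B,r)$ count the multisets, including the empty one, with at most $r$ elements and sum at most $B$. If $\tau$ has $j$ elements and sum $h$, put $S_\tau=A(h,j)$, so that $S_\tau>h\ge j$.

At most $S^2$ types have $S_\tau=S$. Indeed, there are fewer than $S$ choices of $j$, each determines at most one $h$, and each pair $(h,j)$ admits at most $S$ types. Hence $\sum_\tau S_\tau^{-4}/2<1/3$.

The prior draws $\alpha$ uniformly from $[0,1]$ and selects one of the following components.

- With probability $1/3$, each day is independently marked "start" with probability $\alpha/2$ or "stop" with probability $\alpha/2$. A start mark opens an interval, which ends just before the next mark.
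- With probability $S_\tau^{-4}/2$, the plan sleeps before day $S_\tau$. On each subsequent day not already covered, it begins a *block* with probability $\alpha$ and otherwise sleeps. A block is a run of consecutive intervals whose lengths are a uniformly random ordering of $\tau$.
- The remaining mass goes to the extra plan.

*Guarantees for single components.* For $0\le\alpha_0\le1/4$, $i\ge0$ and $0\le j\le n$, integration over $[\alpha_0,\alpha_0+1/(4n)]$ gives

$$\int_0^1\alpha^i(1-\alpha)^j\,d\alpha\ge\frac{\alpha_0^i\,e^{-2\alpha_0n}}{7n}.\tag{6}$$

A family of at most $c$ disjoint intervals in $[0,n)$ is produced by a marking with at most $2c$ marks. Using (5) and (6) with $\alpha_0=1/B$, for any $B\ge4$, we obtain

$$\sum_{F:\ |F|\le c}\rho(F)\le21n\,(2B)^{2c}e^{2n/B}.\tag{7}$$

Next, let $G$ range over all sets of disjoint ordered blocks of type $\tau$ inside $[S_\tau,n)$, including the empty set. Let $|G|$ count the blocks. Component $\tau$ produces $G$ on the first $n$ days with probability $N_\tau^{-|G|}$ times an integral as in (6), with $i=|G|$. Hence

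$$\sum_G(\alpha_0/N_\tau)^{|G|}\rho(G)\le14nS_\tau^4\,e^{2\alpha_0n}\qquad(0\le\alpha_0\le1/4).\tag{8}$$

*Cutting a path.* Fix $p$, $k$, and integers $4\le B\le n$ and $1\le r\le B$. These enter only the analysis. Put $A=A(B,r)$, and consider a path with at most $k$ switches.

Call a segment *loose* if it is the last one, is longer than $B$, or begins before day $A$. There are at most $c_0=2n/B+A$ loose segments. The other segments form at most $2n/B$ maximal runs. Cut each run greedily from the left into blocks with at most $r$ segments and total length at most $B$.

At most $k/r$ blocks have exactly $r$ segments, and at most $2n/B$ blocks end a run. Every other block, together with its successor, is longer than $B$, so there are at most $2n/B$ of these. The number of blocks is therefore at most $c_1=k/r+4n/B$. Each block has a type with $S_\tau\le A$, so it lies in $[S_\tau,n)$.

*Multiplying the guarantees.* Write $p(\tau)=\prod_{\ell\in\tau}p(\ell)$. The path is determined by its family $F$ of loose segments and its sets $G_\tau$ of blocks of each type. Dropping the prior factors of the loose segments gives

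$$\frac{P_p(\mathcal T)w(\mathcal T)}{\hat W}\le B^{2c_1}\rho(F)\prod_\tau\big(B^{-2}p(\tau)\big)^{|G_\tau|}\rho(G_\tau).$$

Here $\tau$ ranges over the fewer than $A$ types with at most $r$ elements and sum at most $B$. Sum over paths, and enlarge the sum by letting $F$ and all the $G_\tau$ vary independently. It then factors.

Apply (7) to the factor for $F$. Apply (8) to the factor for $\tau$, with $\alpha_0=B^{-2}N_\tau p(\tau)$. If $\tau$ has $j$ elements, $N_\tau p(\tau)$ is the probability that $j$ draws from $p$ form $\tau$. Thus $\alpha_0\le1/4$ and $\sum_\tau N_\tau p(\tau)\le r\le B$. It follows that

$$\frac{W_{p,k}}{\hat W}\le B^{2c_1}\cdot21n(2B)^{2c_0}e^{2n/B}\cdot(14nA^4)^Ae^{2n/B}.$$

The right side does not depend on $p$, so

$$R_k=O\Big(\Big(\frac kr+\frac nB\Big)\ln B+A\ln(nA)\Big).\tag{9}$$

*Choice of parameters.* Take $r=B=\lfloor(\ln^2n)/30\rfloor$ and $k=n-1$. The partition bound gives $A\le(B+1)e^{\pi\sqrt{2B/3}}\le\sqrt n$ for large $n$. Then (9) is the first bound in (3).

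For the second bound, put $L=\lceil n/k\rceil$ and consider three cases.

- If $\ln n\le L\le n^{1/6}$, take $r=\lfloor\ln n/(6\ln L)\rfloor$ and $B=rL\le L^2$. Then $A\le(B+1)^r\le L^{3r}\le\sqrt n$ and $n/B\le k/r$. Since $k\ge n^{5/6}$, (9) gives $O(k\ln^2L/\ln n)$.
- If $L>n^{1/6}$, apply (7) to all segments, with $B=n$ and $c=k+1$. This gives $O(k\ln n)$, which is of the required order.
- If $L<\ln n$, then $L/\ln^2(eL)=O(\ln n/\ln\ln n)$, and the first bound implies the second.

The running time is verified in Section IV-A. ∎

*Proof of Corollary 1:* Let $p$ put mass $1/(k+1)$ at infinity and distribute the rest according to the empirical law of $\ell_1,\dots,\ell_k$. Then $P_p(\mathcal T)\ge e^{-kH}/(e(k+1))$. Hence

$$\ln\hat W\ge\ln w(\mathcal T)-kH-\ln(e(k+1))-R_k.$$

The logarithmic term is absorbed by the bound (3) on $R_k$. By [2, Theorem 2], Cover's portfolio has regret at most $\frac{m-1}2\ln(\ell+1)+\ln2$ on any $\ell$ days. Summing over segments completes the proof. ∎

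### A. Algorithmic Description

Integrating out $\alpha$ makes each component a Markov chain. After $i$ successes in $j$ trials, the next trial succeeds with probability $(i+1)/(j+2)$.

The state of the marking component consists of the number of marks and the start of the current interval, if any. The state of component $\tau$ consists of the number of blocks begun, the unused elements of the current block, and the start and length of the current interval. Drawing each next length in proportion to its remaining multiplicity produces a uniform ordering. A type has at most $S_\tau$ submultisets, so this chain has a number of states polynomial in $t$ and $S_\tau$.

Components with $S_\tau>t$ have always slept and do not enter (4). At most $t^3$ types remain, and they can be listed in polynomial time. On day $t$ the strategy does the following.

1. Introduce each type with $S_\tau=t$, with weight $t^{-4}/2$.
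2. Move the weights along the transitions of their chains.
3. Invest in the weighted average of the proposals of the awake states.
4. Multiply each awake weight by its proposal's gain divided by the strategy's gain.

These steps only add, multiply and divide nonnegative numbers. Relative rounding errors of $(t+2)^{-2}$ on day $t$ change (5) by at most a constant factor. Floating-point numbers of polynomial length therefore suffice.

## V. Construction of the Hard Markets

*Proof of Theorem 2:* Given a path $\mathcal T$, let the market equal $\boldsymbol e_1$ and $\boldsymbol e_2$ on alternate segments. A path with $j$ switches earns $2^{-(j+1)}$ if it includes all the switches of $\mathcal T$, and zero otherwise. So $\hat W=P'(\mathcal T)/2$, where $P'$ is obtained from the diagram by retaining each switch independently with probability $1/2$. The weighting $P'$ has a diagram with $2M$ states.

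Put $L=\lfloor(n-1)/k\rfloor$. For $\lambda\in\{1,\dots,L\}^K$, consider the conditional probability, given the state on some day, that the next $K$ retained switches occur with successive gaps $\lambda$. Let $\psi(\lambda)$ be its maximum over all days and states. Then $\sum_\lambda\psi(\lambda)\le2Mn\le e^K$, so some $\lambda$ has $\psi(\lambda)\le(e/L)^K$.

Let $\mathcal T$ repeat this $\lambda$ exactly $k/K$ times and then stop switching. By the Markov property, $P'(\mathcal T)\le(e/L)^k$. The completed lengths have empirical entropy at most $\ln K$. The law $p$ from the proof of Corollary 1 therefore satisfies

$$W_{p,k}\ge\frac{2^{-(k+1)}K^{-k}}{e(k+1)}.$$

Dividing by $\hat W$ proves the theorem. ∎

*Proof of Theorem 3:* The holding-time law will usually choose length two, which preserves the parity of the switching day. Occasional long segments will add secret bits to this parity. The market shows which bits were added and later reveals only their sum modulo two.

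*A probabilistic reading of wealth.* Call a day *flat* if $\boldsymbol x[t]=\boldsymbol1$. Otherwise call it *active*, with symbol $z$. On an active day a portfolio $\boldsymbol b$ gains $m\theta_z$, where

$$\boldsymbol\theta=(1-\sigma)\boldsymbol1/m+\sigma\boldsymbol b$$

is a probability vector. Let $\nu$ be the number of active days. By (1), $m^{-\nu}W_p$ is the probability of the active symbols in the following *hidden model*. Segment lengths are drawn from $p$. Each segment draws $\boldsymbol b\sim\mu$ and emits independent symbols from $\boldsymbol\theta$. For both bases, $\mathbb E\boldsymbol\theta=\boldsymbol1/m$ and $\mathbb E\|\boldsymbol\theta\|_2^2=1/m+v$ for a constant $v>0$.

In our markets, earlier symbols determine whether a day is active. For any strategy with its coins fixed, summing over these markets therefore gives

$$\sum m^{-\nu}\hat W\le1.\tag{10}$$

*Parameters.* All asymptotics are as $d\to\infty$. Let $q=\lceil d\ln d\rceil$. Put $\gamma=\sigma/4$ for buy-and-hold and $\gamma=(q\ln q)^{-1/(m-1)}$ for Cover's portfolio. The Dirichlet density is bounded near the center of the simplex, so in both cases

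$$\Pr\big(\|\boldsymbol\theta-\boldsymbol1/m\|_\infty<2\gamma\big)=o(1/q).\tag{11}$$

Set

$$D=\lceil5\gamma^{-2}\ln q\rceil,\qquad\eta=\frac1{\lceil qD\ln q\rceil},\qquad J=\lceil2\eta^{-1}\ln q\rceil.$$

For a secret $s\in\mathbb F_2^d$, define $p$ as follows. With probability $1-\eta$ the length is $2$. Otherwise it is $8Dj+f$, where $j$ is uniform in $\{1,\dots,d\}$ and $f\in\{0,1\}$ is $s_j$ flipped with probability $\kappa$. We choose $\kappa$ so that $(1-2\kappa)^q=1/2$. The sum of $q$ such flips is then odd with probability $1/4$.

Group the days into *cells* $\{2c,2c+1\}$. A segment beginning on day $2c+y$ has *phase* $y\in\{0,1\}$. The market consists of rounds, each with $q$ scan stages followed by one read stage. Each stage is a whole number of cells and begins with a flat day.

*Scan stage.* Divide the stage into windows of $D$ cells. In an *observed* window, the second day of each cell is active. All other days are flat. An observed window is *flagged* if its empirical distribution is at least $\gamma$ from uniform in the maximum norm.

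Observe windows $1,2,\dots$ until the first flagged one, say $g$. Then observe only windows $g+4i+2$, $i=1,2,\dots$, until one is unflagged. The stage ends there, and this $i$ is its *index*.

For $j\in\{1,\dots,d\}$, consider an ideal experiment. Draw $c\ge1$ with probability $\eta(1-\eta)^{c-1}$, and draw $\boldsymbol\theta$. Cells $c,\dots,c+4Dj-1$ of the stage have symbols drawn from $\boldsymbol\theta$. All other cells have independent uniform symbols. Call the experiment *good* if $c\le J$, cell $c$ lies in window $g-1$ or $g$, and the index is $j$. Let $F_j(\omega)$ be the probability that the experiment is good and has transcript $\omega$. We claim that

$$\sum_\omega F_j(\omega)=1-o(1/q).\tag{12}$$

We have $\Pr(c>J)\le q^{-2}$. Outside the event in (11), Hoeffding's inequality shows that a window wholly inside the $\boldsymbol\theta$-stretch is unflagged with probability at most $2mq^{-10}$. The same bound holds for flagging a window wholly outside it. Only the first $J+4d+3\le q^4$ windows matter, so with probability $1-o(1/q)$ none of these errors occurs.

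Suppose so, and let window $u$ contain cell $c$. Windows $u+1,\dots,u+4j-1$ are wholly inside the stretch. Windows before $u$ or after $u+4j$ are wholly outside. Thus $g\in\{u,u+1\}$, the windows $g+4i+2$ with $i<j$ are flagged, and window $g+4j+2$ is not. This proves (12).

Now run the hidden model from a segment beginning in the first cell of the stage with phase $y$. Fix $j$ and $f$. We claim that with probability at least

$$(1-\eta)^{4D}\,d^{-1}\Pr(f\mid j)\,F_j(\omega)\tag{13}$$

it produces $\omega$, uses exactly one long segment, with parameters $(j,f)$, and begins a segment with phase $y\oplus f$ in the first cell of the next stage.

Each short segment contains exactly one second day of a cell, so short segments yield independent uniform symbols. The first long segment begins in cell $c$ with probability $\eta(1-\eta)^{c-1}$. It covers the second days of cells $c,\dots,c+4Dj-1$. If $y=f=1$, it also covers that of cell $c+4Dj$. On the good event this extra cell lies in window $g+4j-1$ or $g+4j$, neither of which is observed. The observed symbols therefore have the same probabilities as in the ideal experiment. It remains to require that the at most $4D$ later segments beginning in the stage be short. This proves (13).

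*Read stage.* This stage has $D$ cells, and every day but the first is active. Compute the fraction of the last $D-1$ cells whose two symbols agree. Decode phase $0$ if it exceeds $1/m+v/2$, and phase $1$ otherwise.

Suppose all segments are short. In phase $0$, agreements are independent with probability $1/m+v$. In phase $1$, the second day of each cell begins a new segment, so agreements are independent with probability $1/m$. Let $G_y(\omega)$ be the probability, in phase $y$ with short segments, of transcript $\omega$ and correct decoding. Since $D\to\infty$,

$$\sum_\omega G_y(\omega)=1-o(1).\tag{14}$$

*The reduction.* A round with good stages lasts at most

$$\Lambda=2q\big(J+(4d+4)D\big)+2D=d^{\beta+o(1)}$$

days. Take $n$ with $N=\lfloor n/\Lambda\rfloor\to\infty$.

Let $\pi$ be the law of $\boldsymbol e_{j_1}+\dots+\boldsymbol e_{j_q}\in\mathbb F_2^d$ for independent uniform indices. Fourier inversion gives

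$$2^d\pi(a)\le\sum_{i=0}^d\binom di\Big|1-\frac{2i}d\Big|^q\le2(1+d^{-2})^d\le4.$$

Accept an LPN sample $(a,\xi)$ with probability $2^d\pi(a)/4$, and then draw $j_1,\dots,j_q$ conditioned on their sum being $a$. A quarter of the samples are accepted on average, and the resulting indices are independent and uniform. Both operations take polynomial time, by dynamic programming on Hamming weight.

Use $N$ accepted samples, one per round. Draw the scan transcripts from $F_{j_1},\dots,F_{j_q}$, normalized. Draw the read transcript from $G_y$, normalized, where $y$ is the sum modulo two of all labels so far, including the current one. These draws are made by rejection sampling. Finally, pad with flat days to length $n$. The secret is not needed for any of this.

The transcript determines all indices and all values $y$. Define

$$\Phi=\prod_{\text{rounds}}\Big(\frac12\,G_y(\omega_{\rm read})\prod_{i=1}^q\frac{F_{j_i}(\omega_i)}d\Big).$$

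This can be computed in polynomial time, since it involves only sums over $c$ and moments of $\mu$.

In the null case the values $y$ are independent and uniform. By (12) and (14), each market then has probability at most $e^{o(N)}\Phi$. So (10) gives

$$\Pr\big(m^{-\nu}\hat W\ge e^{N/20}\Phi\big)\le e^{o(N)-N/20}\to0.\tag{15}$$

In the planted case, we bound $W_p$ from below by retaining only those hidden paths whose phase in each read stage equals that stage's $y$. The stage probabilities multiply, because a retained segment can enter the next stage only on its first day, which is flat. In each round, sum (13) over $f_1,\dots,f_q$ with sum $\xi$ modulo two. This contributes a factor $3/4$ if $\xi=\langle a,s\rangle$, and $1/4$ otherwise.

If $N_+$ labels are correct, we obtain

$$m^{-\nu}W_p\ge(1-\eta)^{(4q+1)DN}\,\Phi\,(3/2)^{N_+}(1/2)^{N-N_+}.$$

The first factor is $e^{-o(N)}$, and $\frac34\ln\frac32+\frac14\ln\frac12>\frac18$. Hence $m^{-\nu}W_p\ge e^{N/8}\Phi$ with probability tending to one. A strategy guaranteeing $R\le N/20$ makes the event in (15) occur with probability at least $2/3-o(1)$. Testing for that event solves LPN in time polynomial in $n$.

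For (a), take $n=\lceil d^{5/\varepsilon}\rceil$. Since $\beta\le4$, we have $\Lambda=o(n^\varepsilon)$. For (b), take $n=\lceil\exp(d^{1/(1+\varepsilon/5)})\rceil$, so that $\Lambda=o((\ln n)^{\beta+\varepsilon})$. In each case the assumed regret is eventually below $N/20$, and the running time is as claimed. ∎

*Proof of Theorem 4:* Here the phase takes $Q$ values, and every switch adds one term of a sparse equation. Choose a prime $Q$ between $\frac12(n/k)^{1/5}$ and $(n/k)^{1/5}$, and put

$$q=\max\Big\{q_0,\Big\lceil\frac{\ln n}{\delta\ln Q}\Big\rceil\Big\},\qquad m=\max\Big\{2,\Big\lceil\frac{24q}{\ln Q}\Big\rceil\Big\},\qquad N=\lfloor k/q\rfloor.$$

For large $n$ we have $q\le Q^{1/3}$ and $N\le n\le Q^{\delta q}$. Moreover,

$$N\ln Q=\Theta\Big(\frac{k\ln^2(n/k)}{\ln n}\Big),\qquad\frac{N\ln Q}{\ln n}\to\infty.\tag{16}$$

*The market.* Number the pairs (coordinate, nonzero coefficient) by $\iota=1,\dots,Q(Q-1)$. Take $N$ samples and list the $q$ pairs of each in random order, obtaining $\iota_1,\dots,\iota_{Nq}$. Cells now have $Q$ days. Starting from $c_0=0$ and $z_0=1$, put

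$$c_i=c_{i-1}+q\iota_i+U_i,$$

where $U_i$ is uniform in $\{1,\dots,q-1\}$. Choose a stock $z_i\ne z_{i-1}$ uniformly.

On an active day the price vector is the unit vector of the current *winner*. All other days are flat. The winner changes from $z_{i-1}$ to $z_i$ in cell $c_i$, as follows.

- While awaiting a change with $q\nmid i$, only the last day of each cell is active. The new winner first appears on the last day of cell $c_i$.
- While awaiting a change with $q\mid i$, every day is active. The new winner first appears on day $c_iQ+y$, where $y\in\{0,\dots,Q-1\}$ is the sum modulo $Q$ of the first $i/q$ labels.

This takes at most $kQ^4<n$ days. Pad with flat days.

The past determines which days are active, and the market determines all the choices above. Let $\Omega$ be the set of possible markets. Then $\sum_\Omega\hat W\le1$, the null distribution is uniform on $\Omega$, and

$$|\Omega|^{1/N}\ge(1-q^2/Q)\,\big[Q(Q-1)(q-1)(m-1)\big]^q\,Q.\tag{17}$$

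The first factor accounts for the coordinates within a sample being distinct. By Markov's inequality, the event $\hat W|\Omega|\ge Q^{N/10}$ has null probability at most $Q^{-N/10}$.

*The competing law.* Given the secret $s$, let $p$ put mass $1/n$ at infinity. Otherwise it draws $\iota$ uniformly, draws $U$ uniformly from $\{0,\dots,q-1\}$, and returns $(q\iota+U)Q+f$. With probability $1-1/q$, the residue $f\in\{0,\dots,Q-1\}$ is *regular*: it is the coefficient of $\iota$ times the corresponding coordinate of $s$. Otherwise $f$ is uniform.

Consider the path whose $i$th length uses $\iota_i$. It uses the regular residue for the first $q-1$ lengths of each sample. For the last length, it uses the residue that brings the phase to $y$. This residue is also regular when the label is correct.

Adding a residue to the phase carries either zero or one cell. Taking $U=U_i$ or $U=U_i-1$ accordingly places the $i$th switch in cell $c_i$. Each segment then sees only one winner, so it gains at least $1/m$. The path has $Nq\le k$ switches.

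Apart from the atom at infinity, each sample contributes to $P_p(\mathcal T)w(\mathcal T)$ at least

$$\big[Q(Q-1)qm\big]^{-q}(1-1/q)^q,$$

with a further factor $1/(qQ)$ if its label is wrong. Multiplying by (17) gives at least $\frac1{32}e^{-2q/m}$ times $Q$ for a correct label, or times $1/q$ for a wrong one. The atom at infinity and the last segment together cost a factor of at most $enm$.

With probability tending to one, at least $(1/2-o(1))N$ labels are correct. Using $\ln q\le\frac13\ln Q$, $2q/m\le\frac1{12}\ln Q$ and (16), we get

$$\ln(W_{p,k}|\Omega|)\ge\Big(\frac12-\frac16-\frac1{12}-o(1)\Big)N\ln Q\ge\frac15N\ln Q.$$

A strategy guaranteeing $R_k\le\frac1{10}N\ln Q$ would therefore satisfy $\hat W|\Omega|\ge Q^{N/10}$ with planted probability at least $2/3-o(1)$. This gives a distinguisher of size $n^{O(1)}=Q^{O(q)}$, contrary to Assumption S. The theorem follows from (16). ∎

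## VI. Conclusion

We studied whether a switching strategy can learn its own weighting of the switching times. One sleeping expert for each multiset of segment lengths gives regret $O(n\ln\ln n/\ln^2n)$ against all holding-time laws, and an excess cost of $O(\ln^2(en/k)/\ln n)$ per switch. Both bounds are unconditionally beyond the reach of polynomial-size transition diagrams. Under the stated assumptions, the exponent two in the first bound and the order of the second are optimal for polynomial time.

The guarantees are asymptotic, and the polynomial running time has high degree. For Cover's portfolio with a fixed number of stocks, we have only located the exponent between $2$ and $2m/(m-1)$. The hard markets also use flat days, so the case of a fully observed symbol stream remains open.
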